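\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Ham}{\mathbb H}
\newcommand{\bS}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
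\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of First and Second Order Necessary Conditions
for Stochastic Evolution Equations with Control Constraints and State
Constraints in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the first and second order necessary optimality
conditions of Frankowska and L\"u for stochastic evolution equations. The
control enters the drift and the diffusion and ranges over a closed, possibly
nonconvex set. The running and final state constraints are inequalities in
expectation. The semigroup is contractive, and the data satisfy global
Lipschitz and derivative bounds. All the conditions follow from one Taylor
expansion and one separation in a space of deterministic continuous functions.
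The second order conditions concern critical directions in $L^4$ with a finite
envelope term, and the first order condition is the case of the zero direction.
The second order statements in the arXiv version of Frankowska and L\"u's paper
need two corrections. We prove the corrected statements and justify both
corrections by examples.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,\F,\mathbb P)$
satisfying the usual conditions. It carries a cylindrical $\F$-Brownian motion
$W$ on a separable Hilbert space $V$, and $\F=\{\cF_t\}$ may be larger than the
filtration of $W$. Let $H,H_1$ be separable Hilbert spaces, let $A$ generate a
$C_0$-semigroup of contractions $S(\cdot)$ on $H$, and let $U\subset H_1$ and
$\cK_a\subset H$ be nonempty and closed. The controls are the elements of
\[
\cU=\{u\in L^2_\F(0,T;H_1)\mid u(t,\omega)\in U\text{ a.e.}\},
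\]
and the state is the mild solution of the stochastic evolution equation
\begin{equation}\label{state}
dx=\big(Ax+a(t,x,u)\big)dt+b(t,x,u)\,dW(t)\ \text{ in }(0,T],\qquad x(0)=\nu .
\end{equation}
It is subject to the constraints
\begin{equation}\label{constr}
\E g^0(x(t))\le0\quad(0\le t\le T),\qquad \E g^j(x(T))\le0\quad(1\le j\le n).
\end{equation}

\noindent{\bf Problem (OP)} {\it Minimize $\E h(x(T))$ over the pairs
$(\nu,u)\in\cK_a\times\cU$ whose state satisfies \eqref{constr}.}

\medskip
Necessary conditions under finitely many expectation constraints go back to
Kushner \cite{Ku}; second order conditions are in \cite{BS}. Frankowska, Zhang
and Zhang \cite{FZZ} treated running constraints and nonconvex $U$ in finite
dimensions. For evolution equations without state constraints, see the
transposition method of L\"u and Zhang \cite{LZ} and the work of Frankowska and
Zhang \cite{FZ}.

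Problem (OP) was studied by Frankowska and L\"u \cite{FL}. They give a first
order condition in integral and pointwise form (Theorems 3.1 and 3.2) and two
second order conditions (Theorems 4.1 and 4.2). Theirs is the only proof in
this generality that we know. It separates sets of stochastic processes. This
requires a representation of the dual of $L^2_\F(\Omega;C([0,T];H))$, a
calculus of dual cones and polyhedra, and several case analyses.

We prove all four results, with the same numbering, by a shorter route.
\begin{itemize}
\item The cost and the constraints form one deterministic continuous function
on $[0,T]$ with $n+1$ points added. Optimality says that its maximum is
nonnegative. Following a maximum point and separating once gives every
multiplier. Its running part has the explicit form
$d\psi=g^0_x(\bar x(t))\mu(dt)$, with a deterministic measure $\mu\ge0$.
\item One expansion serves both orders. It is proved by inserting the Taylor
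polynomial of the state into \eqref{state}.
\item The first adjoint process is obtained from the Riesz theorem in a Hilbert
space and a conditional expectation, with no approximation of $A$ and no
fixed point argument for a backward equation.
\end{itemize}

The deterministic mechanism is classical. Measure multipliers for state
constraints go back to Dubovitskii and Milyutin \cite{DM}. The envelope term
$e$ below, and the second order analysis of a maximum function, are due to
Kawasaki \cite{Ka1,Ka2}; see also \cite{PZ}. Lemma \ref{rule} is a form of that
argument. A deterministic measure for expected path constraints appears, in
finite dimensions, in the maximum principle of Hu, Tang and Xu \cite{HTX}.
Defining adjoint processes by duality is the idea of \cite{LZ}. Our
contribution is the reduction of the whole of Problem (OP) to these elementary
steps. No result of \cite{FL} is used.

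References to \cite{FL} are to its arXiv version of January 2019, where the
second order statements need two corrections. First, the operators
$Q^{(0)},\widehat Q^{(0)}$ must be evaluated at the initial variation $\nu_1$,
not at $0$. Second, Theorem 4.2 as printed is satisfied by zero multipliers and
is false if nonzero ones are required. We prove, with nonzero multipliers, the
inequality at which its proof arrives. Remarks \ref{ex1} and \ref{ex2} contain
the counterexamples. Remarks \ref{hyp} and \ref{first-rem} explain how we read
one hypothesis and the adjoint process at $t=0$.

Section 2 contains the assumptions and the multiplier rule. Sections 3 and 4
derive the first and second order conditions from it. Three lemmas are proved
in the appendices.

\section{Preliminaries}

\subsection{Notations and assumptions}

Let $\cL_2$ be the space of Hilbert--Schmidt operators from $V$ to $H$. Put
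$\cH=H\times\cL_2$ and $\sigma=(a,b)$, and write elements of $\cH$ as
$f=(\tilde f,\hat f)$. The subscript $\F$ indicates measurable adapted
processes. We set
\[
\cX^p=L^p_\F(\Omega;C([0,T];H)),\qquad Z=H\times L^2_\F(0,T;H_1),\qquad
\cK=\cK_a\times\cU\subset Z .
\]
The letter $C$ denotes deterministic constants, and derivatives are in the
Fr\'echet sense. The coefficients $\sigma$ and $h$ may depend on $\omega$.

\medskip
\noindent{\bf (A1)} {\it The process $\sigma(\cdot,x,u)$ is measurable and
adapted for each $(x,u)$, and $\sigma(\cdot,0,0)\in L^2_\F(0,T;\cH)$. For a.e.\
$(t,\omega)$, the map $\sigma(t,\cdot,\cdot)$ is differentiable on
$H\times H_1$ with $|\sigma'|\le C$.}

\smallskip
\noindent{\bf (A2)} {\it The functions $h$ (almost surely) and $g^0,\dots,g^n$
are differentiable on $H$ with $C$-Lipschitz gradients. Each $h(x)$ is
$\cF_T$-measurable, $h(0)\in L^1(\Omega)$ and $h_x(0)\in L^2(\Omega;H)$.}

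\smallskip
\noindent The next assumption is needed only for second order conditions.

\smallskip
\noindent{\bf (A3)} {\it For a.e.\ $(t,\omega)$, the map
$\sigma(t,\cdot,\cdot)$ is $C^2$ with $|\sigma''|\le C$. The functions $h$
(almost surely) and $g^0,\dots,g^n$ are $C^2$ with $C$-Lipschitz Hessians.}

\begin{remark}\label{hyp}
Conditions (AS1)--(AS4) of \cite{FL} imply (A1)--(A2), and (AS5)--(AS7) imply
(A3). Here we read the bound in (AS5), printed for $a_{xu},b_{xu}$, as a bound
on the full second derivative in $(x,u)$. It is used in that way in
\cite[Appendix B]{FL}.
\end{remark}

The following estimate is standard. It comes from the maximal inequality for
stochastic convolutions with a contraction semigroup and Gronwall's lemma
\cite[Chapters 6 and 7]{DZ}.

\begin{lemma}\label{sde}
Let $p\in\{2,4\}$. Let $\beta(t,x)\in\cH$ be measurable, adapted and
$C$-Lipschitz in $x$, with $\beta(\cdot,0)\in L^p_\F(0,T;\cH)$. Then
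$dz=(Az+\tilde\beta(t,z))dt+\hat\beta(t,z)dW$, $z(0)=\nu$, has a unique mild
solution $z\in\cX^p$. Replacing $(\nu,\beta)$ by $(\nu',\beta+r)$, where
$r\in L^p_\F(0,T;\cH)$, changes $z$ in $\cX^p$ by at most
$C(|\nu-\nu'|+|r|_{L^p_\F(0,T;\cH)})$.
\end{lemma}

Thus each $w=(\nu,u)\in Z$ has a state $x^w\in\cX^2$. {\it Throughout,
$\bar w=(\bar\nu,\bar u)$ is a local minimizer of Problem (OP) for the norm of
$Z$, and $\bar x=x^{\bar w}$.} Derivatives written without arguments are
evaluated along $(\bar x,\bar u)$; those of $h,g^1,\dots,g^n$ are evaluated at
$\bar x(T)$. Let $z[\nu,f]$ denote the solution of
\begin{equation}\label{lin}
dz=(Az+a_xz+\tilde f)\,dt+(b_xz+\hat f)\,dW,\qquad z(0)=\nu .
\end{equation}
The linearized state for $w=(\nu,u)\in Z$ is $Lw=z[\nu,\sigma_uu]$.

\subsection{Set-valued analysis}

For a point $z$ of a subset $K$ of a Hilbert space, the adjacent cone, the
second order adjacent set and the Clarke tangent cone are
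\begin{align*}
T^b_K(z)&=\{v\mid \dist(z+\eps v,K)=o(\eps)\},\\
T^{b(2)}_K(z,v)&=\{k\mid \dist(z+\eps v+\eps^2k,K)=o(\eps^2)\},\\
\cC_K(z)&=\{v\mid \eps^{-1}\dist(z'+\eps v,K)\to0
 \text{ as }\eps\to0^+,\ K\ni z'\to z\}.
\end{align*}
The cone $\cC_K(z)\subset T^b_K(z)$ is convex \cite[Chapter 4]{AF}, and its
negative polar is the normal cone $\cN^C_K(z)$. Note that
$T^{b(2)}_K(z,0)=T^b_K(z)$, and that all three sets are compatible with
Cartesian products. The next facts are known in various forms
\cite{AF,Co}; Appendix A contains a proof.

\begin{lemma}\label{tan}
Let $\cC_{\bar u}=\{v\in L^2_\F(0,T;H_1)\mid v\in\cC_U(\bar u)\text{ a.e.}\}$.
\begin{enumerate}
\item[\rm(i)] We have $\cC_{\bar u}\subset\cC_\cU(\bar u)$. If
$v\in L^2_\F(0,T;H_1)$ and $v\in T^b_U(\bar u)$ a.e., then
$v\in T^b_\cU(\bar u)$.
\item[\rm(ii)] For any $K,z,v$, we have
$T^{b(2)}_K(z,v)+\cC_K(z)\subset T^{b(2)}_K(z,v)$.
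\item[\rm(iii)] If $F\in L^2_\F(0,T;H_1)$ and $\E\int_0^T\ip Fv\,dt\le0$ for
all $v\in\cC_{\bar u}$, then $F\in\cN^C_U(\bar u)$ a.e.
\end{enumerate}
\end{lemma}

In particular, $\cC:=\cC_{\cK_a}(\bar\nu)\times\cC_{\bar u}$ is a convex cone
contained in $\cC_\cK(\bar w)$.

\subsection{A multiplier rule}

Let $\bS$ be a compact metric space. Let $f_0,f_1\in C(\bS)$ satisfy $f_0\le0$
on $\bS$ and $f_1\le0$ on $\{f_0=0\}$. Put $\bS_1=\{f_0=f_1=0\}$ and
\begin{equation}\label{e}
q=\begin{cases}\dfrac{(f_1^+)^2}{4|f_0|}&\text{where }f_0<0,\\[2mm]
0&\text{where }f_0=0,\end{cases}
\qquad\quad e(s)=\inf_{\delta>0}\ \sup_{d(s',s)<\delta}q(s').
\end{equation}
The function $e:\bS\to[0,\infty]$ is upper semicontinuous. By the inequality of
arithmetic and geometric means,
\begin{equation}\label{amgm}
f_0+\eps f_1\le\eps^2q\quad\text{on }\bS,\qquad\eps>0 .
\end{equation}

\begin{lemma}\label{rule}
Suppose that $e$ is finite on $\bS_1$. Let $\mathfrak F\subset C(\bS)$ be a
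nonempty convex set such that
\[
\liminf_{\eps\to0^+}\ \eps^{-2}\max_{\bS}\,(f_0+\eps f_1+\eps^2f)\ge0,
\qquad\forall f\in\mathfrak F .
\]
Then some probability measure $m$ on $\bS_1$ satisfies $\int(f+e)\,dm\ge0$ for
all $f\in\mathfrak F$.
\end{lemma}

\begin{proof}
Fix $f\in\mathfrak F$ and let $s_\eps$ be a maximum point, so that
$(f_0+\eps f_1+\eps^2f)(s_\eps)\ge-o(\eps^2)$. Along some sequence $\eps\to0$
we have $s_\eps\to s$. Passing to the limit gives $f_0(s)=0$. Dropping $f_0$
and dividing by $\eps$ gives $f_1(s)\ge0$, so $s\in\bS_1$. Using \eqref{amgm}
and dividing by $\eps^2$ gives $(f+e)(s)\ge0$.

Hence $\bS_1\neq\emptyset$, and the restrictions of the elements of
$\mathfrak F$ to $\bS_1$ avoid the convex set
\[
\mathcal O=\{k\in C(\bS_1)\mid k+e<0\text{ on }\bS_1\}.
\]
This set is nonempty and open, since an upper semicontinuous function attains
its maximum on $\bS_1$. By the Hahn--Banach and Riesz theorems, there is a
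nonzero measure $m$ on $\bS_1$ with $\int k\,dm\le\int f\,dm$ for all
$k\in\mathcal O$ and $f\in\mathfrak F$. Subtracting nonnegative functions
preserves $\mathcal O$, so $m\ge0$, and we normalize its mass to $1$. Finally,
choose continuous functions $e_i\downarrow e$ on $\bS_1$, take $k=-e_i-1/i$,
and let $i\to\infty$.
\end{proof}

From now on $\bS$ is $[0,T]$ together with $n+1$ isolated points
$s_0,\dots,s_n$. Define $G:\cX^2\to C(\bS)$ by
\[
G(z)(t)=\E g^0(z(t)),\qquad G(z)(s_j)=\E g^j(z(T))\quad(j\ge1),
\]
\[
G(z)(s_0)=\E h(z(T))-\E h(\bar x(T)).
\]
If $w\in\cK$ and $G(x^w)<0$ on $\bS$, then $w$ is admissible and has smaller
cost than $\bar w$. Therefore
\begin{equation}\label{opt}
\max_{\bS}G(x^w)\ge0\quad\text{for all }w\in\cK\text{ near }\bar w .
\end{equation}
Also $G(\bar x)\le0$, and the active set $\bS_0=\{G(\bar x)=0\}$ contains
$s_0$. Put
\[
(G'z)(t)=\E\ip{g^0_x(\bar x(t))}{z(t)},\qquad
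G''(z)(t)=\E\ip{g^0_{xx}(\bar x(t))z(t)}{z(t)},
\]
with the same formulas at $s_0,\dots,s_n$ for $h,g^1,\dots,g^n$ at time $T$.
These functions are continuous on $\bS$ by dominated convergence.

Let $w_i=(\nu_i,u_i)\in Z$, $i=1,2$, with $u_1\in L^4_\F(0,T;H_1)$. The first
and second variations of the state are
\begin{equation}\label{var}
x_1=Lw_1\in\cX^4,\qquad
x_2=z\big[\nu_2,\ \sigma_uu_2+\tfrac12\sigma''(p_1,p_1)\big]\in\cX^2,
\qquad p_i:=(x_i,u_i).
\end{equation}
When $w_1=0$, all terms containing second derivatives are read as zero.

\begin{lemma}\label{exp}
Assume {\rm(A1)--(A2)}, and also {\rm(A3)} unless $w_1=0$. If
$w^\eps=\bar w+\eps w_1+\eps^2w_2+o(\eps^2)$ in $Z$, then
\[
G(x^{w^\eps})=G(\bar x)+\eps G'x_1+\eps^2\big(G'x_2+\tfrac12G''(x_1)\big)
+o(\eps^2)\quad\text{in }C(\bS).
\]
\end{lemma}

The proof is in Appendix B. Call $w_1\in T^b_\cK(\bar w)$ {\it critical} if
$u_1\in L^4_\F(0,T;H_1)$ and $G'x_1\le0$ on $\bS_0$. For such a direction,
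define $\bS_1$ and $e$ as above with $f_0=G(\bar x)$ and $f_1=G'x_1$. Then
$e(s_j)=0$ whenever $s_j\in\bS_1$. On $\bS_1$ we write
\[
\Theta(w_2)=G'x_2+\tfrac12G''(x_1)+e .
\]

\begin{proposition}\label{key}
Assume {\rm(A1)--(A2)}. Let $w_1$ be critical with $e$ finite on $\bS_1$, and
assume {\rm(A3)} unless $w_1=0$. For each nonempty convex set
$\cD\subset T^{b(2)}_\cK(\bar w,w_1)$ there is a probability measure $m$ on
$\bS_1$ such that
\[
\int\Theta(w_2)\,dm\ge0,\qquad\forall w_2\in\cD .
\]
\end{proposition}

\begin{proof}
For $w_2\in\cD$ there are $w^\eps\in\cK$ as in Lemma \ref{exp}. By that lemma
and \eqref{opt}, the function $f=G'x_2+\frac12G''(x_1)$ satisfies the
inequality in Lemma \ref{rule}. These functions form a convex set, since $x_2$
is affine in $w_2$.
\end{proof}

\section{First order necessary conditions}

Let $\mathrm{BV}$ be the class of adapted $H$-valued processes $\psi$ with
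$\psi(0)=0$, right continuous on $(0,T)$, whose total variation belongs to
$L^2(\Omega)$. The measure $d\psi$ may have an atom at $0$. Its integral
$\int_t^T$ is taken over $(t,T]$ if $t>0$, and over $[0,T]$ if $t=0$. Given
$y_T\in L^2_{\cF_T}(\Omega;H)$ and $\psi\in\mathrm{BV}$, the first adjoint
equation is
\begin{equation}\label{adj}
dy=-(A^*y+a_x^*y+b_x^*Y)\,dt+d\psi+Y\,dW,\qquad y(T)=y_T .
\end{equation}
Put $\ell_t(\phi)=\E\ip{y_T}{\phi(T)}-\E\int_t^T\ip{\phi}{d\psi}$. We test
\eqref{adj} against the mild solutions of
\begin{equation}\label{test}
d\phi=(A\phi+\tilde f)\,ds+\hat f\,dW\ \text{ in }(t,T],\qquad\phi(t)=\eta,
\end{equation}
where $\eta\in L^2_{\cF_t}(\Omega;H)$,
$\tilde f\in L^1_\F(t,T;L^2(\Omega;H))$ and $\hat f\in L^2_\F(t,T;\cL_2)$.

\begin{definition}
A {\it transposition solution} of \eqref{adj} is a pair
$(y,Y)\in L^2_\F(0,T;\cH)$ such that $y:[0,T]\to L^2(\Omega;H)$ is adapted, has
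one-sided limits, is right continuous on $(0,T)$, and for all $t,\eta,f$,
\begin{equation}\label{transp}
\ell_t(\phi)+\E\int_t^T\ip{(y,Y)}{\sigma_x\phi}\,ds
=\E\ip{\eta}{y(t)}+\E\int_t^T\ip{(y,Y)}{f}\,ds .
\end{equation}
\end{definition}

The process $z=z[\nu,f]$ solves \eqref{test} with input $f+\sigma_xz$. Hence
every transposition solution satisfies
\begin{equation}\label{dual}
\ell_0(z[\nu,f])=\E\ip{y(0)}{\nu}+\E\int_0^T\ip{(y,Y)}{f}\,dt,\qquad
\nu\in H,\ f\in L^2_\F(0,T;\cH).
\end{equation}

\begin{lemma}\label{wp}
Under {\rm(A1)}, equation \eqref{adj} has a unique transposition solution. If
$d\psi$ has no atom at $0$, then $y$ is right continuous at $0$ as well.
\end{lemma}

The proof is in Appendix C. We use the Hamiltonian
$\Ham(t,x,u)=\ip{(y(t),Y(t))}{\sigma(t,x,u)}_\cH$.

A {\it multiplier} is a nonzero finite measure $m\ge0$ on $\bS_0$ with
$m(\{s_0\})\in\{0,1\}$. Any probability measure on $\bS_0$ can be rescaled to
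a multiplier. With $m$ we associate $\lambda_j=m(\{s_j\})$, $\mu=m|_{[0,T]}$,
and the solution $(y,Y)$ of \eqref{adj} for
\begin{equation}\label{data}
y_T=-\lambda_0h_x-\sum_{j=1}^n\lambda_jg^j_x,\qquad
d\psi=g^0_x(\bar x(t))\,\mu(dt).
\end{equation}
The total variation of $\psi$ is $\int|g^0_x(\bar x(t))|\,\mu(dt)$, which lies
in $L^2(\Omega)$, so $\psi\in\mathrm{BV}$. By Fubini's theorem,
\begin{equation}\label{pair}
\E\int_0^T\ip{z}{d\psi}=\int G'z\,d\mu,\qquad
\ell_0(z)=-\int G'z\,dm,\qquad z\in\cX^2 .
\end{equation}
Together with \eqref{dual}, this gives
\begin{equation}\label{id1}
\E\ip{y(0)}{\nu}+\E\int_0^T\ip{\Ham_u}{v}\,dt=-\int G'Lw\,dm,\qquad
w=(\nu,v)\in Z .
\end{equation}

\begin{theorem}\label{t31}
Assume {\rm(A1)--(A2)}, and let $\cT\subset T^b_\cK(\bar w)$ be nonempty and
convex. Then there is a multiplier such that
\begin{equation}\label{first}
\E\ip{y(0)}{\nu}+\E\int_0^T\ip{\Ham_u}{v}\,dt\le0,\qquad\forall(\nu,v)\in\cT .
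\end{equation}
If some $w\in\cT$ satisfies $G'Lw<0$ on $\bS_0\setminus\{s_0\}$, then
$\lambda_0=1$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{key} with $w_1=0$ and $\cD=\cT$. Here $\bS_1=\bS_0$,
$e=0$ and $\Theta(w)=G'Lw$. We obtain a multiplier with $\int G'Lw\,dm\ge0$
for all $w\in\cT$, which is \eqref{first} by \eqref{id1}. If $\lambda_0=0$,
then a direction $w$ as in the last assertion would make this integral
negative.
\end{proof}

\begin{theorem}\label{t32}
Assume {\rm(A1)--(A2)}. Every multiplier satisfying \eqref{first} with
$\cT=\cC$ satisfies
\begin{equation}\label{point}
\E y(0)\in\cN^C_{\cK_a}(\bar\nu),\qquad
\Ham_u(t)\in\cN^C_U(\bar u(t))\quad\text{for a.e. }(t,\omega).
\end{equation}
In particular, a multiplier satisfying \eqref{point} exists.
\end{theorem}

\begin{proof}
Take $v=0$ in \eqref{first} for the first inclusion. Take $\nu=0$ and use
Lemma \ref{tan}(iii) for the second. Existence follows from Theorem \ref{t31}.
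\end{proof}

\begin{remark}\label{first-rem}
We compare these statements with those of \cite{FL}.

(i) There, $\cT$ is the product of a convex cone in $T^b_{\cK_a}(\bar\nu)$ and
the set of square integrable selections of convex cones
$\Phi(t,\omega)\subset T^b_U(\bar u(t,\omega))$. Lemma \ref{tan}(i) permits
this choice. The condition
$\cG^{(1)}\cap\cQ^{(1)}\cap\cE^{(1)}\ne\emptyset$ of \cite{FL} is our
sufficient condition for $\lambda_0=1$.

(ii) Put $\cI^0=\bS_0\cap[0,T]$ and
$\cQ^{(1)}=\{z\in\cX^2\mid G'z<0\text{ on }\cI^0\}$. By \eqref{pair}, the
process $\psi$ of any multiplier lies in the negative polar of $\cQ^{(1)}$. If
$\E|g^0_x(\bar x(t))|\neq0$ on $\cI^0$, as is assumed in \cite{FL}, then
$\mu\ne0$ implies that $\psi$ has positive expected variation. So
$(\lambda_0,\dots,\lambda_n,\psi)\neq0$, which is the nontriviality condition
of \cite{FL}.

(iii) The pointwise condition in \cite{FL} has $y(0)$ in place of $\E y(0)$.
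They agree when $\cF_0$ is trivial. In general only $\E y(0)$ is tested by the
deterministic initial data.

(iv) The atom at $0$ has to be allowed, although \cite{FL} identifies $\psi$
with a c\`adl\`ag process. Take $H=\cK_a=\R$, $A=b=0$, $a=-1$, $h(x)=-x$,
$g^0(x)=x$ and no final constraint. Then $\bar\nu=0$ and $\cI^0=\{0\}$, and
\eqref{point} forces $\mu=\lambda_0\delta_0\neq0$.
\end{remark}

\section{Second order necessary conditions}

Assume (A1)--(A3), fix a critical direction $w_1$, and let $x_1,x_2,p_1$ be as
in \eqref{var}. Let $(y,Y)$ solve \eqref{adj} for some $y_T$ and $\psi$. Let
$P_T$ be a bounded, $\cF_T$-measurable, self-adjoint random operator on $H$.
Define
\begin{equation}\label{S}
\cS(w_2)=\E\ip{y(0)}{\nu_2}+\tfrac12\E\ip{P_Tx_1(T)}{x_1(T)}
+\E\int_0^T\Big(\ip{\Ham_u}{u_2}+\tfrac12\Ham''(p_1,p_1)\Big)dt .
\end{equation}
Applying \eqref{dual} to $x_2$ gives
\begin{equation}\label{id2}
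\cS(w_2)=\ell_0(x_2)+\tfrac12\E\ip{P_Tx_1(T)}{x_1(T)} .
\end{equation}

In \cite{FL} the quantity $\cS$ is expressed through the second adjoint
equation
\[
dP=-\big((A+a_x)^*P+P(A+a_x)+b_x^*Pb_x+b_x^*Q+Qb_x+\Ham_{xx}\big)dt+Q\,dW,
\qquad P(T)=P_T .
\]
We recall what is needed of its {\it relaxed transposition solution}
\cite{LZ}. It consists of an adapted operator-valued process $P$ and bounded
linear maps $Q^{(t)},\widehat Q^{(t)}$ from
$L^4_{\cF_t}(\Omega;H)\times L^2_\F(t,T;L^4(\Omega;\cH))$ to
$L^2_\F(t,T;L^{4/3}(\Omega;\cL_2))$. If $\phi_i$ solves \eqref{lin} on $[t,T]$
with data $(\xi_i,f_i)$ in the first of these spaces, $i=1,2$, then by
definition
\begin{equation}\label{relax}
\begin{aligned}
&\E\ip{P_T\phi_1(T)}{\phi_2(T)}+\E\int_t^T\ip{\Ham_{xx}\phi_1}{\phi_2}\,ds\\
&\quad=\E\ip{P(t)\xi_1}{\xi_2}+\E\int_t^T\Big(\ip{P\tilde f_1}{\phi_2}
+\ip{P\phi_1}{\tilde f_2}+\ip{Pb_x\phi_1}{\hat f_2}
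+\ip{P\hat f_1}{b_x\phi_2+\hat f_2}\\
&\hspace{4.6cm}+\ip{\hat f_1}{\widehat Q^{(t)}(\xi_2,f_2)}
+\ip{Q^{(t)}(\xi_1,f_1)}{\hat f_2}\Big)ds .
\end{aligned}
\end{equation}
Such a solution exists when $L^2_{\cF_T}(\Omega)$ is separable, which is
(AS9) in \cite{FL}; see \cite[Theorem 6.1]{LZ} and, for cylindrical noise,
\cite[Theorem 2.2]{FZ}. Our proofs do not use its existence. We only show that
any such solution allows \eqref{S} to be rewritten.

Take $f_1=f_2=0$ in \eqref{relax}, and let $\xi_1,\xi_2$ be basis vectors of
$H$ multiplied by the indicator of an event in $\cF_t$. The left side is
symmetric, so $P(t)$ is self-adjoint almost surely. Next take $t=0$ and
$\phi_1=\phi_2=x_1$, whose data are $(\nu_1,\sigma_uu_1)$. Substituting in
\eqref{S} yields
\begin{equation}\label{SP}
\begin{aligned}
\cS(w_2)={}&\E\ip{y(0)}{\nu_2}+\tfrac12\E\ip{P(0)\nu_1}{\nu_1}
+\E\int_0^T\Big(\ip{\Ham_u}{u_2}+\tfrac12\ip{(\Ham_{uu}+b_u^*Pb_u)u_1}{u_1}\\
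&\quad+\ip{(\Ham_{xu}+a_u^*P+b_u^*Pb_x)x_1}{u_1}
+\tfrac12\ip{(Q^{(0)}+\widehat Q^{(0)})(\nu_1,a_uu_1,b_uu_1)}{b_uu_1}\Big)dt .
\end{aligned}
\end{equation}
Both theorems below therefore hold with $\cS$ given by \eqref{S} or by
\eqref{SP}.

\begin{theorem}\label{t41}
Assume {\rm(A1)--(A3)}. Let $w_1$ be critical, let
$\cD\subset T^{b(2)}_\cK(\bar w,w_1)$ be convex, and suppose that
$\Theta(\widehat w_2)<0$ on $\bS_1\setminus\{s_0\}$ for some
$\widehat w_2\in\cD$. Take any $\lambda_1,\dots,\lambda_n\in\R$ and
$\psi\in\mathrm{BV}$, for instance those of a first order multiplier with
$\lambda_0=1$, and put
\[
y_T=-h_x-\sum_{j=1}^n\lambda_jg^j_x,\qquad P_T=-h_{xx}.
\]
Then every $w_2\in\cD$ with $\Theta(w_2)\le0$ on $\bS_1\setminus\{s_0\}$
satisfies
\begin{equation}\label{second1}
\cS(w_2)+\sum_{j=1}^n\lambda_j\E\ip{g^j_x}{x_2(T)}
+\E\int_0^T\ip{x_2}{d\psi}\le0 .
\end{equation}
\end{theorem}

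\begin{proof}
The hypothesis on $\widehat w_2$ makes $e$ finite on $\bS_1$, so Proposition
\ref{key} supplies a measure $m$. We have $m(\{s_0\})>0$, since otherwise
$\int\Theta(\widehat w_2)\,dm<0$. For $w_2$ as in the statement, the inequality
$\int\Theta(w_2)\,dm\ge0$ then forces $\Theta(w_2)(s_0)\ge0$. By \eqref{id2},
the left side of \eqref{second1} equals
\[
-\E\ip{h_x}{x_2(T)}-\tfrac12\E\ip{h_{xx}x_1(T)}{x_1(T)}=-\Theta(w_2)(s_0).
\qedhere
\]
\end{proof}

The second theorem needs no strictly feasible $\widehat w_2$, and its
multiplier may depend on $w_1$ and $\cD$. Put
\[
\cQ^{(2)}(x_1)=\{\alpha\in\cX^2\mid
G'\alpha+\tfrac12G''(x_1)+e<0\text{ on }\bS_1\cap[0,T]\}.
\]

\begin{theorem}\label{t42}
Assume {\rm(A1)--(A3)}. Let $w_1$ be critical with $e$ finite on $\bS_1$, and
let $\cD\subset T^{b(2)}_\cK(\bar w,w_1)$ be convex, possibly empty. Then there
is a multiplier carried by $\bS_1$ which satisfies \eqref{point} and for which,
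with $P_T=-\lambda_0h_{xx}-\sum_{j=1}^n\lambda_jg^j_{xx}$,
\begin{equation}\label{second2}
\cS(w_2)\le\int\big(\tfrac12G''(x_1)+e\big)\,d\mu,\qquad\forall w_2\in\cD .
\end{equation}
Consequently,
\begin{equation}\label{second3}
\cS(w_2)+\sup_{\alpha\in\cQ^{(2)}(x_1)}\E\int_0^T\ip{\alpha}{d\psi}\le0,
\qquad\forall w_2\in\cD .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\cD\neq\emptyset$. By Lemma \ref{tan}(ii), Proposition \ref{key}
applies to $\cD+\cC$. It gives a multiplier on $\bS_1$ with
\[
\int\Theta(w_2)\,dm+\int G'Lc\,dm\ge0,\qquad w_2\in\cD,\ c\in\cC .
\]
Since $\cC$ is a cone, each of the two integrals is nonnegative. The second
gives \eqref{point}, by \eqref{id1} and Theorem \ref{t32}. By \eqref{pair} and
\eqref{id2}, the first equals $\int(\frac12G''(x_1)+e)\,d\mu-\cS(w_2)$, which
gives \eqref{second2}. Then \eqref{second3} follows from \eqref{pair} and the
definition of $\cQ^{(2)}(x_1)$.

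If $\cD=\emptyset$, apply Theorem \ref{t31} to $\cT=w_1+\cC$. This set lies in
$T^b_\cK(\bar w)=T^{b(2)}_\cK(\bar w,0)$ by Lemma \ref{tan}(ii). We get
$\int(G'x_1+G'Lc)\,dm\ge0$ for all $c\in\cC$. Since $G'x_1\le0$ on $\bS_0$,
the choice $c=0$ shows that $m$ is carried by $\bS_1$. Hence
$\int G'Lc\,dm\ge0$ on $\cC$, and \eqref{point} follows as before.
\end{proof}

\begin{remark}
The critical directions used in the proofs of \cite{FL}, those of the cone
$\mathcal Z(\bar x,\bar u)$, are critical in our sense. The set $\bS_1$
consists of $s_0$ and the index sets $\mathbb I^0(\bar x,x_1)$ and
$\mathbb I(\bar x,x_1)$ of \cite{FL}, and on $\mathbb I^0(\bar x,x_1)$ our $e$
is the function $e$ of \cite{FL}. One may take for $\cD$ the product
$\mathcal W\times\mathcal M$ of \cite{FL}, because tangents to $\cU\cap L^4_\F$
in the $L^4$ norm are tangents to $\cU$ in the $L^2$ norm. The condition
$\cG^{(2)}\cap\cQ^{(2)}\cap\cE^{(2)}\neq\emptyset$ is then the existence of
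$\widehat w_2$ in Theorem \ref{t41}. Membership of $x_2$ in
$\mathrm{cl}\,\cQ^{(2)}\cap\mathrm{cl}\,\cE^{(2)}$ implies $\Theta(w_2)\le0$ on
$\bS_1\setminus\{s_0\}$. Remark \ref{first-rem}(ii) also applies to the
multiplier of Theorem \ref{t42}. We do not need $\bar u$ or $u_2$ to lie in
$L^4$.
\end{remark}

\begin{remark}\label{ex1}
In \cite{FL}, the last term of \eqref{SP} is printed with the argument
$(0,a_uu_1,b_uu_1)$. This agrees with \eqref{SP} if $\nu_1=0$, but otherwise it
can make \eqref{second1} false. Take the Brownian filtration, $T=2$,
$H=V=\cK_a=\R$, $H_1=U=\R^2$, $A=0$, $g^j\equiv-1$, and
\[
a=\sin u^1,\qquad b=\sin u^2,\qquad h(x)=\tfrac12\xi x^2,\qquad
\xi=2+\sin W(1).
\]
Then $\bar w=0$ is optimal. For the multiplier $m=\delta_{s_0}$ we have
$y=Y=0$ and $P_T=-\xi$. Let $\nu_1=1$, $u_1=(0,1)$ on $[0,1]$, and
$u_1=(-1-W(1),0)$ on $(1,2]$. Let $\cD=\{0\}$. Since $x_1(2)=0$, the left side
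of \eqref{second1} is $0$. Now use \eqref{relax} with the data $(1,0,0)$ and
$(0,0,b_uu_1)$, in both orders. It gives
\[
\tfrac12\E\int_0^2(Q^{(0)}+\widehat Q^{(0)})(1,0,0)\,b_uu_1\,dt
=-\E[\xi W(1)]=-\exp(-1/2).
\]
The printed expression omits this term, so it equals $\exp(-1/2)>0$.
\end{remark}

\begin{remark}\label{ex2}
Theorem 4.2 of \cite{FL} asserts \eqref{second1} for all $w_2\in\cD$, with the
data of Theorem \ref{t42}, and does not exclude zero multipliers. With nonzero
multipliers that assertion fails. Take $H=\cK_a=\R$, $A=a=b=0$, $h(x)=-x$,
$g^0\equiv-1$, $n=1$ and $g^1(x)=x$, so that $\bar\nu=0$ and $\psi=0$. Let
$w_1=0$ and $\cD=\R\times\{0\}$. Then \eqref{point} gives
$\lambda_0=\lambda_1$, while \eqref{second1} reads $\lambda_1\nu_2\le0$ for all
$\nu_2\in\R$. Hence $\lambda_0=\lambda_1=0$. The inequality reached at the end
of the proof in \cite{FL} is \eqref{second3}, which we have proved with a
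nonzero multiplier.
\end{remark}

\appendix

\section{Proof of Lemma \ref{tan}}

(i) Let $\{d_k\}$ be dense in $U$. Given $u\in L^2_\F(0,T;H_1)$ and $\delta>0$,
choose at each $(t,\omega)$ the first $d_k$ with
$|d_k-u|<\dist(u,U)+\delta$. This defines an element of $\cU$. Hence
$\dist(u,\cU)$ is at most the $L^2$ norm of the process $\dist(u,U)$.

Let $v\in\cC_{\bar u}$, $\cU\ni u_i\to\bar u$ and $\eps_i\to0^+$. Every
subsequence has a further subsequence along which $u_i\to\bar u$ a.e. Along it,
$\eps_i^{-1}\dist(u_i+\eps_iv,U)$ tends to $0$ a.e.\ and is bounded by $|v|$.
So it tends to $0$ in $L^2$, and $v\in\cC_\cU(\bar u)$. The same argument with
$u_i=\bar u$ proves the statement on adjacent cones.

(ii) If $k\in T^{b(2)}_K(z,v)$, there are $z^\eps\in K$ with
$z^\eps=z+\eps v+\eps^2k+o(\eps^2)$. For $c\in\cC_K(z)$ we have
$\dist(z^\eps+\eps^2c,K)=o(\eps^2)$, so $k+c\in T^{b(2)}_K(z,v)$.

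(iii) We use the von Neumann--Aumann theorem
\cite[Theorems III.22 and III.23]{CV}. It says that if $(\Xi,\Sigma)$ is a
complete finite measure space and $\Lambda\in\Sigma\otimes\mathcal B(H_1)$,
then the projection $B$ of $\Lambda$ on $\Xi$ is measurable, and $\Lambda$
contains the graph of a measurable map $B\to H_1$.

The graph of $\cC_U$ is a Borel set. Indeed, it is the zero set of
\[
(u,v)\mapsto\inf_{\delta>0}\ \sup\big\{\eps^{-1}\dist(u'+\eps v,U)\ \big|\
u'\in U,\ |u'-u|<\delta,\ 0<\eps<\delta\big\},
\]
which is upper semicontinuous in $u\in U$ and $1$-Lipschitz in $v$. Apply the
theorem on $\Xi=[0,T]\times\Omega$, with the completed $\sigma$-field of
measurable adapted sets, to
\[
\Lambda=\{(t,\omega,v)\mid |v|\le1,\ v\in\cC_U(\bar u(t,\omega)),\
\ip{F(t,\omega)}{v}>0\}.
\]
Extend the selection by $0$ and modify it on a null set. This gives
$v\in\cC_{\bar u}$ with $\ip Fv>0$ a.e.\ on $B$ and $\ip Fv=0$ a.e.\ elsewhere.
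The hypothesis on $F$ forces $B$ to be null. \qed

\section{Proof of Lemma \ref{exp}}

Write $\bar p=(\bar x,\bar u)$ and $w^\eps=(\nu^\eps,u^\eps)$, and put
\[
r^\eps=\sigma(t,\bar p+\eps p_1+\eps^2p_2)-\sigma(t,\bar p)-\eps\sigma'p_1
-\eps^2\big(\sigma'p_2+\tfrac12\sigma''(p_1,p_1)\big).
\]
By Taylor's formula, $r^\eps=o(\eps^2)$ for a.e.\ $(t,\omega)$. If $w_1=0$,
this needs only differentiability. Deleting $\eps^2p_2$ from the first term
changes it by at most $C\eps^2|p_2|$, and therefore
\[
|r^\eps|\le C\eps^2(|p_2|+|p_1|^2).
\]
Since $p_2\in L^2$ and $p_1\in L^4$, dominated convergence gives
$r^\eps=o(\eps^2)$ in $L^2_\F(0,T;\cH)$.

By \eqref{var}, the process $\bar x+\eps x_1+\eps^2x_2$ solves \eqref{state}
with the control $\bar u+\eps u_1+\eps^2u_2$ and the additional input
$-r^\eps$. Replacing this control by $u^\eps$ changes the input by $o(\eps^2)$
in $L^2$, because $\sigma$ is Lipschitz. The initial value is
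$\nu^\eps+o(\eps^2)$. Lemma \ref{sde} now yields
\begin{equation}\label{dx}
d^\eps:=x^{w^\eps}-\bar x=\eps x_1+\eps^2x_2+o(\eps^2)\quad\text{in }\cX^2 .
\end{equation}

Let $g$ be one of $h,g^0,\dots,g^n$, and put
$\rho_t(d)=g(\bar x(t)+d)-g(\bar x(t))-\ip{g_x(\bar x(t))}{d}$. By (A2),
\[
|\rho_t(d)-\rho_t(d')|\le C(|d|+|d'|)\,|d-d'| .
\]
With \eqref{dx} and the Cauchy--Schwarz inequality, this gives
$\E\rho_t(d^\eps(t))=\E\rho_t(\eps x_1(t))+O(\eps^3)$, uniformly in $t$. If
$w_1=0$, then $\rho_t(\eps x_1(t))=0$. Otherwise (A3) gives
\[
\big|\rho_t(\eps x_1(t))-\tfrac12\eps^2\ip{g_{xx}(\bar x(t))x_1(t)}{x_1(t)}\big|
\le C\eps^3|x_1(t)|^3,
\]
and $x_1\in\cX^4$. In both cases
$G(x^{w^\eps})=G(\bar x)+G'd^\eps+\frac12\eps^2G''(x_1)+O(\eps^3)$ in $C(\bS)$.
Since $G':\cX^2\to C(\bS)$ is bounded, \eqref{dx} completes the proof. \qed

\section{Proof of Lemma \ref{wp}}

By Lemma \ref{sde}, the linear functional $f\mapsto\ell_0(z[0,f])$ is bounded
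on the Hilbert space $L^2_\F(0,T;\cH)$. Let $\pi=(\tilde\pi,Y)$ represent it.
If $\phi$ solves \eqref{test} with $t=0$, $\eta=0$ and $f\in L^2_\F(0,T;\cH)$,
then $\phi=z[0,f-\sigma_x\phi]$. Hence
\begin{equation}\label{C1}
\ell_0(\phi)+\E\int_0^T\ip{\pi}{\sigma_x\phi}\,ds=\E\int_0^T\ip{\pi}{f}\,ds .
\end{equation}
Define $y(t)=\E(R(t)\mid\cF_t)$, where
\[
R(t)=S^*(T-t)y_T+\int_t^TS^*(s-t)(\sigma_x^*\pi)(s)\,ds
-\int_t^TS^*(s-t)\,d\psi(s).
\]
The semigroup $S^*$ is strongly continuous. By dominated convergence, the paths
of $R$ have one-sided limits and are right continuous, except at $0$ when
$d\psi$ has an atom there. Since $\sup_t|R(t)|\in L^2(\Omega)$, the same holds
for $R$ as a map into $L^2(\Omega;H)$. By martingale convergence, the
projections $\E(\cdot\mid\cF_t)$ have strong left limits and are strongly right
continuous. Thus $y$ has the required regularity. In particular it has a
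measurable version, which we use.

If $\hat f=0$ in \eqref{test}, then
$\phi(s)=S(s-t)\eta+\int_t^sS(s-r)\tilde f(r)\,dr$. Fubini's theorem and the
adaptedness of $\eta$ and $\tilde f$ give
\begin{equation}\label{C2}
\begin{aligned}
\ell_t(\phi)+\E\int_t^T\ip{\pi}{\sigma_x\phi}\,ds
&=\E\ip{\eta}{R(t)}+\E\int_t^T\ip{R}{\tilde f}\,ds\\
&=\E\ip{\eta}{y(t)}+\E\int_t^T\ip{y}{\tilde f}\,ds .
\end{aligned}
\end{equation}
Comparing \eqref{C1} and \eqref{C2} for $t=0$ and $\eta=0$ shows that
$y=\tilde\pi$ a.e., that is, $(y,Y)=\pi$. So \eqref{C2} is \eqref{transp} for
$\hat f=0$. If instead $\eta=0$ and $\tilde f=0$, extend $\hat f$ and $\phi$ by
zero to $[0,t]$; then \eqref{C1} is \eqref{transp}. The general case is the sum
of these two.

For uniqueness, \eqref{dual} with $\nu=0$ shows that any transposition solution
equals $\pi$ a.e. Then \eqref{transp} with $f=0$ determines $y(t)$ for every
$t$. \qed

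\end{document}
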